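\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\gap}{\Delta_{\mathrm{gap}}}
\newcommand{\gw}{\operatorname{gw}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\LC}{\textsc{LayerChain}}
\newcommand{\LS}{\textsc{LayerSharp}}

\title{Optimal Fair Algorithms for Multiple-Play and Infinite Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the regret of meritocratically fair linear bandits in the model of Joseph, Kearns, Morgenstern, Neel and Roth. In dimension $d$, the optimal regret for selecting $m$ of $k$ individuals per round is $\tilde\Theta((k-m)\sqrt{mdT})$, and for selecting any number of them it is $\tilde\Theta(k^{3/2}\sqrt{dT})$. When fairness may fail with probability $\delta\le 1/T$, our bounds match up to a universal constant, logarithms included. For convex choice sets with gap $\Delta$, we remove the eigenvalue dependence of the known bound and show that the right dependence on the gap is $\Delta^{-2}$. The optimal regret is $\Theta(d^2\log(d/\delta)/\Delta^2)$ for one fixed body, $\tilde\Theta(d^3/\Delta^2)$ for a fixed sequence of bodies, and $\tilde\Theta(d^4/\Delta^2)$ for adaptively chosen bodies. We also identify the convex instances on which fair learning is impossible.
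\end{abstract}

\section{Introduction}

A lender or employer who learns from its own decisions must act before it knows which applicants are best. \citet{JKMR16} proposed that such a learner should nevertheless never give a worse applicant a better chance than a better one. \citet{JKMNR} studied this requirement for linear rewards, with several selections per round and with infinitely many options.

Their results leave the cost of fairness undetermined. For $j$ selections among $k$ options they prove regret $\tilde O(dkj\sqrt T)$, without a matching lower bound. For convex choice sets in the unit ball they prove regret $\tilde O(\lambda^{-2}\gap^{-2})$ and a lower bound $\tilde\Omega(1/\gap)$. Here $\gap$ is the reward difference between the two best extreme points, and $\lambda$ is the least eigenvalue of the second-moment matrix of a uniformly random action. This eigenvalue is at most $1/d$, and it is arbitrarily small for thin sets.

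We improve both upper bounds and show that the new rates are optimal; see Figure~\ref{fig:results}. Section~\ref{sec:finite} treats finite sets, where we gain a factor of at least $\sqrt{dj}$. Section~\ref{sec:convex} treats convex sets, with bounds that are free of $\lambda$ and hold under a condition weaker than a positive gap. Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:zero} shows that the weaker condition is necessary for fair learning.

\begin{figure}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|l|}\hline
\# selected & Options & Upper bound in \cite{JKMNR} & Optimal regret\\\hline
Exactly $m$ & at most $k$ & $\tilde O(dkm\sqrt T)$ & $\Theta\big((k-m)\sqrt{mdT\ell\Lambda}\big)$\\
Any number & at most $k$ & $\tilde O(dk^2\sqrt T)$ & $\Theta\big(k^{3/2}\sqrt{dT\ell\Lambda}\big)$\\\hline
One & one convex body & $\tilde O(\lambda^{-2}\Delta^{-2})$ & $\Theta\big(d^2\log(d/\delta)/\Delta^2\big)$\\
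One & fixed sequence of bodies & $\tilde O(\lambda^{-2}\Delta^{-2})$ & $\tilde\Theta(d^3/\Delta^2)$\\
One & adaptively chosen bodies & not stated & $\tilde\Theta(d^4/\Delta^2)$\\\hline
\end{tabular}
\caption{Results for choice sets in the unit ball. Each rate is capped by the trivial bound linear in $T$. Here $\ell=\log(1/\delta)$ and $\Lambda=\log(e+kT/(d\ell))$. The first two rows assume $\delta\le1/T$, and the last three assume $\gap\ge\Delta$.}
\label{fig:results}
\end{figure}

Both of our algorithms keep a separate data set for each level of accuracy. A fair algorithm cannot choose to sample its most uncertain option, because it must treat all unresolved options equally. The work therefore lies in bounding the uncertainty that matters for fairness by the information in a \emph{uniformly random} sample.

\subsection{Related Work and Discussion}

The fairness definition, the chaining of confidence intervals, and the rule of playing uniformly on a convex set until its optimum is certified come from \cite{JKMR16,JKMNR}. The first of these papers proves an $\Omega(k^3)$ lower bound on the time needed to learn fairly among $k$ unrelated arms. More recently, \citet{ZW26} obtained the optimal rate $\Theta(\log^2T)$ for a single selection with i.i.d.\ contexts, under margin and eigenvalue assumptions. We make none of these assumptions, and we know of no published improvement of \cite{JKMNR} for arbitrary choice sets. \citet{G22} and \citet{X26} study other notions of fairness in contextual bandits.

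Several of our tools come from work without fairness. Layering the data to obtain independence is due to \citet{A02}; see also \cite{CLRS11}. Gaussian widths were used for linear bandit confidence bounds by \citet{KS20}. Contexts of geometrically growing length give an extra logarithm in the lower bound of \citet{LWZ19}, and we use them for the same purpose. \citet{J26} separates oblivious from adaptive finite choice sets by planting an action that looks random but is correlated with the estimation error. Our adaptive lower bound also plants such an action, using the coupling of \citet{M86}. Our main geometric input is the mean-width theorem of \citet{B26}. The earlier estimate of \citet{M15} would lose only a factor polylogarithmic in $d$.

\section{Model}\label{sec:model}

Fix a dimension $d\ge2$, a horizon $T$ and $\delta\in(0,1/100]$, and write $\ell=\log(1/\delta)$. The unknown parameter $\beta$ has Euclidean norm at most $1$. In round $t$ the algorithm sees a choice set $C_t$ inside the centered ball of radius $r\ge1$, with $|\ip\beta x|\le1$ on $C_t$. It selects a subset of $C_t$ from a distribution $\pi_t$ determined by $C_t$ and the observed history. Each selected $x$ reveals a reward $\ip\beta x+\eta$. The noise $\eta$ is drawn independently from a centered law that depends only on $t$ and $x$, and satisfies $\E e^{u\eta}\le e^{u^2/2}$ for all $u$. The cube normalization of \cite{JKMNR} rescales to $r=d$. The symbols $O,\Omega,\lesssim,\gtrsim$ hide only universal constants.

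In the \emph{finite} problems, $|C_t|\le k$ with $k\ge2$, and $r=1$ as in \cite[Theorem~1]{JKMNR}. The \emph{$m$-bandit} selects exactly $m<k$ individuals, and we assume $|C_t|\ge m$. The \emph{$k$-bandit} selects any subset. In the \emph{convex} problem, each $C_t$ is a convex body (compact, convex, with nonempty interior) and one point is selected.

The choice sets are \emph{oblivious} if their sequence is fixed in advance, and \emph{static} if they are also all equal. They are \emph{adaptive} if $C_t$ may depend on $\beta$, the history and independent randomness. We study the finite problems for oblivious sequences, which is how regret is defined in \cite{JKMNR}, and the convex problem in all three settings.

\paragraph{Regret}
The regret of round $t$ is the largest expected reward of a feasible selection minus the expected reward under $\pi_t$. We write $R(T)$ for the sum over rounds. Its expectation is the usual pseudo-regret.

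\paragraph{Fairness}
We use the following definition from \cite{JKMNR}.

\begin{definition}[Weakly meritocratic fairness]
On a finite set, $\pi_t$ is \emph{fair for $\beta$} if $\ip\beta x\ge\ip\beta{x'}$ implies that $x$ is selected with at least the probability of $x'$. On a convex body, $\pi_t$ is fair for $\beta$ if it is a mixture of discrete and continuous distributions whose mass functions and Lebesgue densities have this monotonicity. An algorithm is \emph{fair} in a setting if, on every instance of that setting, with probability at least $1-\delta$ all of $\pi_1,\dots,\pi_T$ are fair for the true $\beta$.
\end{definition}

\begin{remark}
Gap assumptions below enter only the regret bounds. Fairness is required on every instance, whatever its gap.
\end{remark}

\section{Finite Action Spaces: Layered Chaining}\label{sec:finite}

Our algorithm \LC{} passes each choice set through levels $s=1,2,\dots$ of increasing accuracy. It maintains a set of accepted individuals and a set of undecided ones. If the squared confidence widths of the undecided individuals have a large sum at level $s$, it treats them all equally and gives the resulting observations to level $s$. Otherwise it splits them into \emph{chains}, the connected components of the relation of having overlapping intervals. Only the chain on the boundary between acceptance and rejection remains undecided at the next level.

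To state one bound for both problems, let $(j,a)=(m,k-m)$ for the $m$-bandit and $(j,a)=(k,k)$ for the $k$-bandit. Define
\[
\Phi(u)=a\cdot\min\left\{\frac{jT}{k},\ \sqrt{jdT\,u\,\log\Big(e+\frac{kT}{du}\Big)}\right\}.
\]

\begin{theorem}\label{thm:finite}
\LC{} is fair for the $m$-bandit and the $k$-bandit. With probability at least $1-\delta$,
\[
R(T)=O\big(\Phi(\log(4kT^2/\delta))\big).
\]
\end{theorem}

This improves the bound $O(dkj\sqrt T\log(T/\delta))$ of \cite[Theorem~1]{JKMNR} by a factor of order at least $\sqrt{dj}$. For the $m$-bandit it gains a further factor $k/(k-m)$. The algorithm runs in polynomial time, and it is deterministic for the $k$-bandit.

Layering saves the factor $\sqrt d$. The dependence on $m$ and $k$ comes from testing a \emph{sum} of squared widths. If the sum is small, every chain is short. If it is large, the information gained and the regret paid both scale with the probability of selecting an undecided individual, so this probability cancels. Full descriptions of both algorithms, and all proofs, are in the appendix.

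\section{Fair Algorithms for Convex Action Sets}\label{sec:convex}

The gap $\gap(C,\beta)$ of \cite{DHK08,JKMNR} is the infimum of $\ip\beta{x^*-x}$ over extreme points $x\ne x^*$, where $x^*$ is an optimal extreme point. We use a quantity that is never smaller. It is a version of the sharpness of an optimum in mathematical programming \cite{BF93}.

\begin{definition}[Sharpness]
Let $\|\theta\|_C=\max_{x,x'\in C}\ip\theta{x-x'}$. The \emph{sharpness} $\Gamma(C,\beta)$ is the largest $\epsilon\ge0$ for which one point of $C$ is the unique maximizer of $\ip{\beta'}\cdot$ for every $\beta'$ with $\|\beta'-\beta\|_C<\epsilon$.
\end{definition}

We have $\Gamma\ge\gap$ (Lemma~\ref{lem:sharp}), and $\Gamma$ can be positive when $\gap=0$. For example, let $C$ be the lens formed by two overlapping discs, and let $\beta$ lie in the interior of the normal cone at one of its corners.

Our algorithm \LS{} takes an initial accuracy $\epsilon_0\in(0,1]$. At level $s$ it checks whether its data determine $\beta$ to within $2^{-s}\epsilon_0$ in the norm $\|\cdot\|_{C_t}$. If they do not, it plays uniformly. If they do, it either certifies and plays the optimum or moves to the next level.

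\begin{theorem}\label{thm:convex}
In each of the three settings, \LS{} is fair. Suppose that $\Gamma(C_t,\beta)\ge\Delta$ for all $t$, where $0<\Delta\le\epsilon_0$. Let $\nu=T$ in the oblivious setting and $\nu=1$ in the static and adaptive settings, and put
\[
L=\log\frac{8d\nu\log_2^2(4\epsilon_0/\Delta)}{\delta},\qquad G=\log\frac{dr}{\Delta}.
\]
With probability at least $1-\delta$:
\begin{enumerate}
\item[(a)] in the static setting, $R(T)=O(d^2L/\Delta^2)$;
\item[(b)] in the oblivious setting, with $\lambda=\min_t\lambda_{\min}(\E_{x\sim\mathrm{Unif}(C_t)}xx^\top)$,
\[
R(T)=O\left(\frac1{\Delta^2}\min\left\{d^3LG,\ \frac{r^2(d+L)}{\lambda}\right\}\right);
\]
\item[(c)] in the adaptive setting, $R(T)=O\big(d^3G(dG+L)/\Delta^2\big)$.
\end{enumerate}
\end{theorem}

With $\epsilon_0=1$ the algorithm needs neither $\Delta$ nor $\lambda$. Taking $\epsilon_0=\Delta$ removes the iterated logarithm. Since $d\le r^2/\lambda$, the second bound in (b) is never worse in order than the bound $r^6\log(2T/\delta)/(\lambda^2\gap^2)$ of \cite[Theorem~2]{JKMNR} when the latter is nontrivial. The other bounds do not involve $\lambda$, and (a) and (c) do not involve $T$.

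The proof uses the fact that a convex body with identity covariance has diameter $O(d)$ and Gaussian width $O(d\sqrt{\log d})$. Thus $\tilde O(d^2/\epsilon^2)$ uniform samples estimate the rewards of all its points to accuracy $\epsilon$ simultaneously. Changing bodies can reveal the $d$ directions one at a time, which costs a factor $d$. Adaptive bodies require a confidence ellipsoid, which costs another.

\section{Lower Bounds for Fair Algorithms}\label{sec:lower}

All instances in this section lie in the unit ball and have rewards in $\{-1,1\}$. Each bound holds with constant probability, and hence also in expectation.

\begin{theorem}\label{thm:finite-lb}
For every fair $m$-bandit or $k$-bandit algorithm there is an instance on which $R(T)=\Omega(\Phi(\ell))$ with probability at least $1/3$.
\end{theorem}

If $T\le k$, the bounds of Theorems~\ref{thm:finite} and~\ref{thm:finite-lb} are both of order $ajT/k$. If $T>k$ and $\delta\le1/T$, then $\log(4kT^2/\delta)\le5\ell$. So for $\delta\le1/T$ \emph{the optimal regret is $\Theta(\Phi(\ell))$ for all $d,k,m$ and $T$}. This is also the optimal expected regret, because $R(T)\le4ajT/k$ always. For larger $\delta$ the two bounds differ by a factor $O(\sqrt{\log 2T})$.

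\begin{theorem}\label{thm:convex-lb}
Let $0<\Delta\le1/32$. For every fair algorithm for the convex problem there is an instance, consisting of simplices with $\gap\ge\Delta$, on which $R(T)=\Omega(\min\{T,N\})$ with probability at least $1/3$. Here:
\begin{enumerate}
\item[(a)] $N=d^2\log(d/\delta)/\Delta^2$ in the static setting;
\item[(b)] $N=d^3\ell\log(1/\Delta)/\Delta^2$ in the oblivious setting;
\item[(c)] $N=d^3(d+\ell\log(1/\Delta))/\Delta^2$ in the adaptive setting.
\end{enumerate}
\end{theorem}

Take $r=1$ and $\epsilon_0=\Delta$ in Theorem~\ref{thm:convex}. Then (a) is tight up to a constant. Part (b) is tight up to logarithms, and up to a constant when $\delta\le1/T$ and $\Delta\le1/d$. Part (c) is tight up to $O(\log^2(d/\Delta))$. Without fairness, regret $\tilde O(d^2/\Delta)$ is attainable on a fixed polytope \cite{DHK08}, so fairness changes the exponent of the gap.

The proofs use pairs of parameters that are hard to distinguish and for which only equal treatment of all options is fair for both. A uniform point of a simplex gives weight about $1/d$ to each vertex, so comparing two vertices takes about $d^2/\Delta^2$ rounds.

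\begin{remark}
The instance that exhibits the regret in (c) is a fixed sequence. The extra factor $d$ is the cost of remaining fair against adaptive sequences that the algorithm cannot tell apart from it.
\end{remark}

\section{Zero Sharpness: Impossibility Result}\label{sec:zero}

By Theorem~\ref{thm:convex}(a), positive sharpness gives regret bounded independently of $T$. The converse also holds.

\begin{theorem}\label{thm:zero}
Let $C_t=C$ be a convex body, let $0<\|\beta\|<1$ and $\max_{x\in C}|\ip\beta x|<1/2$, and let rewards lie in $\{-1,1\}$. If $\Gamma(C,\beta)=0$, then with probability at least $1-\delta-\delta^{1/4}$ any fair algorithm plays uniformly in all $T$ rounds. In particular, its regret is linear in $T$.
\end{theorem}

An impossibility result of this kind was proved for the circle in \cite[Theorem~4]{JKMNR}. Theorem~\ref{thm:zero} covers every body with smooth boundary in every dimension $d\ge2$. The lens shows that a zero gap alone does not prevent fair learning.

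\section{Appendix}

\subsection{Layered Estimation}

Each level $s$ has a \emph{store} of observations $(x,y)$ and a regularizer $\gamma_s>0$. Summing over the current store, put
\[
V_s=\gamma_sI+\sum xx^\top,\qquad \hat\beta_s=V_s^{-1}\sum xy.
\]
For a positive definite matrix $B$, write $\|x\|_B^2=x^\top Bx$. Store $s$ grows only in rounds that \emph{explore at level $s$}. Both algorithms have the following property. Whether a round explores at level $s$, the distribution it then uses, and which selections it stores depend only on $C_t$, the stores below level $s$, and $V_s$.

\begin{lemma}\label{lem:indep}
Fix an oblivious sequence, a level $s$ and a time. There is a $\sigma$-field $\mathcal G$ that determines $V_s$ at that time and for which
\[
V_s^{1/2}(\hat\beta_s-\beta)=Z+v,\qquad \|v\|\le\sqrt{\gamma_s},\qquad \E[e^{\ip uZ}\mid\mathcal G]\le e^{\|u\|^2/2}\quad\text{for all }u\in\mathbb R^d.
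\]
\end{lemma}
\begin{proof}
Give each pair of a round and a level independent random seeds, one for the selection and one for the rewards. A round that explores at a level uses the seeds of that level. A round that does not explore uses separate seeds. This generates the correct law of the process.

Let $\mathcal G$ be generated by all seeds of levels below $s$ and the selection seeds of level $s$. By induction over rounds, $\mathcal G$ determines the stores below $s$, the rounds that explore at level $s$, and the vectors stored in them. Given $\mathcal G$, the noises in store $s$ are therefore independent and $1$-sub-Gaussian. Take $Z=V_s^{-1/2}\sum x\eta$ and $v=-\gamma_sV_s^{-1/2}\beta$. The claims follow from $\sum\ip u{V_s^{-1/2}x}^2\le\|u\|^2$ and $V_s\succeq\gamma_sI$.
\end{proof}

Write $\E_t$ for expectation given $C_t$ and the history before round $t$.

\begin{lemma}\label{lem:count}
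(i) A store of size $n$ has $\log\det(V_s/\gamma_s)\le d\log(1+nr^2/(d\gamma_s))$. Adding a set $Q$ of vectors increases $\log\det V_s$ by at least $\log(1+\sum_{x\in Q}\|x\|_{V_s^{-1}}^2)$.

(ii) If $Z_t\in[0,1]$ is determined by the end of round $t$, then $\sum_t\E_tZ_t\le2\sum_tZ_t+2u$ with probability at least $1-e^{-u}$.
\end{lemma}
\begin{proof}
For (i), apply the AM--GM inequality to the eigenvalues, and use $\det(I+B)\ge1+\operatorname{tr}B$ for $B\succeq0$. For (ii), the inequality $e^{-z}\le1-z/2$ on $[0,1]$ makes $\exp\sum_t(\E_tZ_t/2-Z_t)$ a supermartingale. Apply Markov's inequality.
\end{proof}

\subsection{Proofs from Section~\ref{sec:finite}}

\paragraph{The algorithm \LC}
Let $L=\log(4kT^2/\delta)$, $\gamma_s=L$ and $\bar s=\lceil\log_22T\rceil\le T$. Each round starts with accepted set $U=\emptyset$ and undecided set $A=C_t$. To \emph{play} means to select $U\cup A$ in the $k$-bandit. In the $m$-bandit it means to select $U$ and a uniformly random subset of $A$ of size $m-|U|$. For $s=1,\dots,\bar s$:
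\begin{enumerate}
\item Let $w_x=3\sqrt L\,\|x\|_{V_s^{-1}}$. If $\sum_{x\in A}w_x^2>4^{-s}/k$, explore at level $s$: play, add the selected members of $A$ and their rewards to store $s$, and end the round.
\item Otherwise split $A$ into chains using the intervals $[\ip{\hat\beta_s}x-w_x,\ip{\hat\beta_s}x+w_x]$. The \emph{span} of a chain is the union of its intervals. Spans are disjoint intervals, so the chains are ordered.
\begin{itemize}
\item In the $m$-bandit, move chains into $U$ from the top for as long as $|U|$ stays at most $m$. If now $|U|=m$, set $A=\emptyset$. Otherwise let $A$ be the first chain that did not fit.
\item In the $k$-bandit, move into $U$ the chains with span in $(0,\infty)$. Let $A$ be the chain whose span contains $0$, or $\emptyset$ if there is none.
\end{itemize}
Reject all other chains.
\end{enumerate}
If no level ends the round, play and store nothing. We then say that the round ends at level $\bar s+1$.

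\begin{proof}[Proof of Theorem~\ref{thm:finite}]
By Lemma~\ref{lem:indep}, for fixed $t$, $s$ and $x\in C_t$,
\[
|\ip{\hat\beta_s-\beta}x|\le(\sqrt{2L}+\sqrt L)\|x\|_{V_s^{-1}}\le w_x
\]
except with probability $2e^{-L}$. So all intervals are valid except with probability $2kT\bar se^{-L}\le\delta/2$.

\emph{Fairness.} Suppose the intervals are valid. By induction over levels, each accepted individual is strictly better than each undecided or rejected one, and each undecided individual is strictly better than each rejected one. The three classes are selected with probabilities $1$, $p_t$ and $0$, for some $p_t\in[0,1]$. Hence the round is fair. We set $p_t=0$ if $A$ is empty.

\emph{Regret of one round.} If a round reaches step 2 of level $s$, then $\sum_{x\in A}w_x\le2^{-s}$ by Cauchy--Schwarz, so every span has length at most $2^{1-s}$. With valid intervals, the means of the undecided individuals in a round that ends at level $s$ therefore lie in an interval of length $2^{2-s}$. In the $k$-bandit this interval contains $0$. For $s=1$, use $[-1,1]$.

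In the $m$-bandit, put $m'=m-|U|$. An optimal selection consists of $U$ and the best $m'$ members of $A$. The expected number of other members of $A$ selected is $p_t(|A|-m')$, and each costs at most $2^{2-s}$. Since $|A|-m'\le k-m$ and $p_t|A|=m'$, this number is at most $p_t(k-m)$ and at most $\min\{m,k-m\}\le2m(k-m)/k$. In the $k$-bandit, only the at most $k$ undecided individuals cause regret. In both problems a round that ends at level $s$ has regret at most
\begin{equation}\label{eq:round}
2^{2-s}\,a\,\min\{p_t,\,2j/k\}.
\end{equation}

\emph{Exploration at one level.} Fix $s\le\bar s$. Put $\zeta=4^{-s}/(9kL)\le1$ and $\Lambda=\log(e+kT/(dL))$. If round $t$ explores at level $s$ and stores $Q\subseteq A$, let
\[
Z_t=\frac{\sum_{x\in Q}\|x\|^2_{V_s^{-1}}}{\sum_{x\in A}\|x\|^2_{V_s^{-1}}}.
\]
Let $Z_t=0$ in other rounds. In an exploring round, $\E_tZ_t=p_t$ and the denominator exceeds $\zeta$. So $\log\det V_s$ grows by at least $\log(1+\zeta Z_t)\ge\zeta Z_t/2$. The store has at most $kT$ elements, so Lemma~\ref{lem:count}(i) gives $\sum_tZ_t\le2d\Lambda/\zeta$. By Lemma~\ref{lem:count}(ii), except with probability $\bar se^{-L}\le\delta/2$, every level satisfies
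\begin{equation}\label{eq:level}
\sum_{t\text{ explores at }s}p_t\le 4d\Lambda/\zeta+2L\le38\cdot4^skdL\Lambda.
\end{equation}

\emph{Summing.} Let $z=\sqrt{jT/(k^2dL\Lambda)}\le\sqrt T$. If $z<1$, then $\Phi(L)=ajT/k$ and \eqref{eq:round} suffices. Otherwise let $s_0=\lfloor\log_2z\rfloor\le\bar s$. Use \eqref{eq:level} for levels up to $s_0$, and the second term of the minimum in \eqref{eq:round} for the others. This gives
\[
R(T)\lesssim 2^{s_0}akdL\Lambda+2^{-s_0}ajT/k\lesssim a\sqrt{jdTL\Lambda}=\Phi(L).\qedhere
\]
\end{proof}

\subsection{Proofs from Section~\ref{sec:convex}}

Let $\gw(D)=\E\sup_{x\in D}\ip gx$, with $g$ standard Gaussian, be the Gaussian width of a set $D$. It is translation invariant. By the Sudakov--Fernique inequality, $\gw(BD)\le\|B\|\gw(D)$ for every matrix $B$, where $\|B\|$ is the operator norm. We use five known results.
\begin{enumerate}
\item[(F1)] If the uniform distribution on a convex body $D\subset\mathbb R^d$ has mean $0$ and covariance $I$, then $D$ lies in the centered ball of radius $d+1$ \cite[Theorem~4.1]{KLS95}, and $\gw(D)\lesssim d\sqrt{\log d}$ \cite[Theorem~1.1]{B26}.
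\item[(F2)] A log-concave density on $\mathbb R$ with variance $\psi^2$ is at most $1/\psi$ \cite[Lemma~5.5]{LV07}.
\item[(F3)] (Talagrand; see \cite[Theorems~8.5.5 and~8.6.1]{V18}.) There is a universal $K$ with the following property. If $\E e^{\ip uZ}\le e^{\|u\|^2/2}$ for all $u$, $D$ is bounded and $L>0$, then with probability at least $1-2e^{-L}$,
\[
\sup_{x,x'\in D}\ip Z{x-x'}\le K\big(\gw(D)+\sqrt L\diam D\big).
\]
\item[(F4)] \cite[Theorem~3.1]{T11}. Let $X_t\succeq0$ be a finite adapted sequence of $d\times d$ matrices with $\|X_t\|\le\rho^2$. The probability that $\sum_t\E_tX_t\succeq nI$ and $\lambda_{\min}(\sum_tX_t)\le n/2$ is at most $de^{-n/(8\rho^2)}$.
\item[(F5)] \cite[Theorem~2]{APS11}. For adaptively collected data, with probability at least $1-e^{-L}$, at all times
\[
\|\hat\beta_s-\beta\|_{V_s}\le\sqrt{\log\det(V_s/\gamma_s)+2L}+\sqrt{\gamma_s}.
\]
\end{enumerate}

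\paragraph{The algorithm \LS}
Let $\epsilon_s=2^{-s}\epsilon_0$ and $\gamma_s=L_s=\log(8d\nu s^2/\delta)$. Define
\[
W_s(C)=\begin{cases}
(K+1)\big(\gw(V_s^{-1/2}C)+\sqrt{L_s}\diam(V_s^{-1/2}C)\big)&\text{(static or oblivious)},\\[2pt]
3\sqrt{L_s+\log\det(V_s/L_s)}\,\diam(V_s^{-1/2}C)&\text{(adaptive)}.
\end{cases}
\]
In round $t$, for $s=1,2,\dots$:
\begin{enumerate}
\item If $W_s(C_t)>\epsilon_s$, explore at level $s$: play uniformly on $C_t$, add the observation to store $s$, and end the round.
\item Otherwise, if $\Gamma(C_t,\hat\beta_s)>\epsilon_s$, play the maximizer of $\ip{\hat\beta_s}\cdot$, store nothing, and end the round.
\end{enumerate}
The loop ends because a level with an empty store has $W_s(C_t)\ge\diam C_t>0$, while $\epsilon_s\to0$. We make no claim about the running time on general convex bodies.

\begin{lemma}\label{lem:sharp}
We have $\Gamma(C,\beta)\ge\gap(C,\beta)$ and $\Gamma(C,\beta')\ge\Gamma(C,\beta)-\|\beta'-\beta\|_C$.
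\end{lemma}
\begin{proof}
If $\|\beta'-\beta\|_C<\gap(C,\beta)$, then under $\beta'$ the point $x^*$ is strictly better than every other extreme point. The maximizers of $\ip{\beta'}\cdot$ form a face of $C$, which is the convex hull of the extreme points it contains. So this face is $\{x^*\}$. The second claim is the triangle inequality.
\end{proof}

\begin{lemma}\label{lem:conf}
Fix $s$. Except with probability $2\nu e^{-L_s}$, every round $t$ that reaches step 2 of level $s$ has $\|\hat\beta_s-\beta\|_{C_t}\le\epsilon_s$.
\end{lemma}
\begin{proof}
It suffices to show $\|\hat\beta_s-\beta\|_{C_t}\le W_s(C_t)$ in these rounds. In the adaptive setting this follows from (F5) and Cauchy--Schwarz. In the other settings, apply Lemma~\ref{lem:indep} and then (F3), conditionally on $\mathcal G$, with $D=V_s^{-1/2}C_t$. The inequality then holds at any fixed time except with probability $2e^{-L_s}$. In the oblivious setting, take a union bound over rounds. In the static setting, store $s$ never changes once step 2 of level $s$ has been reached, so it is enough to apply the bound to the final store.
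\end{proof}

The next two lemmas bound the final size $n_s$ of store $s$. The first applies when the choice sets share a lower bound on their second moments.

\begin{lemma}\label{lem:common}
In the static or oblivious setting, suppose that a fixed matrix $H\succ0$ satisfies, for all $t$,
\[
H\preceq\E_{x\sim\mathrm{Unif}(C_t)}xx^\top,\qquad \max_{x\in C_t}\|x\|_{H^{-1}}\le\rho,\qquad \gw(H^{-1/2}C_t)\le\omega.
\]
Except with probability $de^{-L_s}$, we have $n_s\lesssim(\omega^2+\rho^2L_s)/\epsilon_s^2$.
\end{lemma}
\begin{proof}
The hypotheses imply $\rho\ge1$. Let $n=\lceil K'(\omega^2+\rho^2L_s)/\epsilon_s^2\rceil$ for a large universal $K'\ge8$. Apply (F4) with $X_t=H^{-1/2}x_tx_t^\top H^{-1/2}$ in the first $n$ rounds that explore at level $s$, where $x_t$ is the point played, and with $X_t=0$ in other rounds. Except with probability $de^{-L_s}$, if the store reaches size $n$ then $V_s\succeq nH/2$. In that case $\|V_s^{-1/2}H^{1/2}\|\le\sqrt{2/n}$, so for every $t$
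\[
W_s(C_t)\le(K+1)\sqrt{2/n}\,\big(\omega+2\rho\sqrt{L_s}\big)\le\epsilon_s.
\]
The store then stops growing.
\end{proof}

\begin{lemma}\label{lem:general}
Let $G_s=\log(dr/\epsilon_s)$. Except with probability $e^{-L_s}$, we have $n_s\lesssim d^3G_sL_s/\epsilon_s^2$ in the oblivious setting and $n_s\lesssim d^3G_s(L_s+dG_s)/\epsilon_s^2$ in the adaptive setting.
\end{lemma}
\begin{proof}
Put $y=n_sr^2/(dL_s)$ and $g=\log(e+y)$, so that $\log\det(V_s/L_s)\le dg$ at all times. Let $\Xi=L_s$ in the oblivious setting and $\Xi=L_s+dg$ in the adaptive setting. Let $\Sigma_t$ be the covariance of $\mathrm{Unif}(C_t)$, and let $\psi_t=\|V_s^{-1/2}\Sigma_t^{1/2}\|$ at the start of round $t$.

Apply (F1) to a translate of $\Sigma_t^{-1/2}C_t$. As $L_s\ge\log d$, we get $W_s(C_t)\lesssim d\sqrt\Xi\,\psi_t$. Every round that explores at level $s$ therefore has
\[
\psi_t^2\ge\zeta:=c\,\epsilon_s^2/(d^2\Xi)
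\]
for a universal $c\in(0,1]$.

Let $Z_t$ indicate that round $t$ explores at level $s$ and plays a point $x_t$ with $\|x_t\|_{V_s^{-1}}\ge\psi_t/4$. In an exploring round, the projection of $V_s^{-1/2}x_t$ on a suitable unit vector is log-concave with variance $\psi_t^2$. By (F2) it lies in $(-\psi_t/4,\psi_t/4)$ with probability at most $1/2$, so $\E_tZ_t\ge1/2$. Lemma~\ref{lem:count}(ii) gives $n_s\le4\sum_tZ_t+4L_s$, except with probability $e^{-L_s}$.

On every sample path, each round with $Z_t=1$ increases $\log\det V_s$ by at least $\zeta/32$. Hence $\sum_tZ_t\le32dg/\zeta$, and so
\[
n_s\lesssim d^3g\,\Xi/\epsilon_s^2.
\]
This implies $y\lesssim(dr/\epsilon_s)^3\log^2(e+y)$, and therefore $g\lesssim G_s$. Substituting this in the display proves both bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
The failure probabilities in Lemmas~\ref{lem:conf}--\ref{lem:general} sum to at most $\sum_s(2\nu+d+1)e^{-L_s}\le\sum_s\delta/(2s^2)<\delta$. Assume that no failure occurs.

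Uniform play is always fair. A point played in step 2 is the unique maximizer for $\beta$, because $\|\hat\beta_s-\beta\|_{C_t}\le\epsilon_s<\Gamma(C_t,\hat\beta_s)$. Such a round is fair and has no regret. This proves fairness on every instance.

Let $s^*$ be the least $s$ with $\epsilon_s<\Delta/2$. Then $\epsilon_{s^*}\ge\Delta/4$ and $L_{s^*}\le L$. A round that reaches step 2 of level $s^*$ has $\Gamma(C_t,\hat\beta_{s^*})\ge\Delta-\epsilon_{s^*}>\epsilon_{s^*}$ by Lemma~\ref{lem:sharp}, so it ends there. Thus
\[
R(T)\le2\sum_{s\le s^*}n_s,\qquad\text{and}\qquad\sum_{s\le s^*}\epsilon_s^{-2}\lesssim\Delta^{-2}.
\]
Lemma~\ref{lem:general} now gives (c) and the first bound in (b). For the second bound in (b), use Lemma~\ref{lem:common} with $H=\lambda I$, $\rho=r/\sqrt\lambda$ and $\omega=\sqrt d\,\rho$.

For (a), let $\mu$ and $\Sigma$ be the mean and covariance of the uniform distribution on the body, and take $H=\Sigma+\mu\mu^\top$. By (F1), every point of the body satisfies
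\[
\|x\|_{H^{-1}}\le\|x-\mu\|_{\Sigma^{-1}}+\|\mu\|_{H^{-1}}\le d+2.
\]
Since $\|H^{-1/2}\Sigma^{1/2}\|\le1$, (F1) also allows $\omega\lesssim d\sqrt{\log d}$. Lemma~\ref{lem:common} gives $n_s\lesssim d^2L_s/\epsilon_s^2$.
\end{proof}

\subsection{Proofs from Section~\ref{sec:lower}}

From now on rewards lie in $\{-1,1\}$. Their law is determined by their mean, and the noise is $1$-sub-Gaussian by Hoeffding's lemma. For two such laws with means $\mu,\mu'\in[-\frac12,\frac12]$,
\begin{equation}\label{eq:chi}
\mathrm{KL}(\mu\,\|\,\mu')\le\chi^2(\mu\,\|\,\mu')=\frac{(\mu-\mu')^2}{1-\mu'^2}\le\tfrac43(\mu-\mu')^2.
\end{equation}
The first lemma shows that a fair algorithm must also be fair for any parameter it cannot yet exclude.

\begin{lemma}\label{lem:two}
Fix $C_1,\dots,C_n$ and parameters $\beta,\beta'$ whose means on these sets lie in $[-\frac12,\frac12]$. Suppose that every distribution of the selection $P\subseteq C_t$ that is fair for both parameters satisfies
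\[
\E\prod_{x\in P}\big(1+\tfrac43\ip{\beta-\beta'}x^2\big)\le e^{\iota_t},\qquad\text{where }\iota_t\ge0\text{ and }\sum_{t\le n}\iota_t\le\ell/2.
\]
Then, under $\beta$, with probability at least $1-\delta-\delta^{1/4}\ge1/2$, the distributions $\pi_1,\dots,\pi_n$ of a fair algorithm are all fair for both parameters.
\end{lemma}
\begin{proof}
Let $\tau$ be the first round in which $\pi_\tau$ is not fair for both, or $n+1$ if there is none. Let $M$ be the likelihood ratio of $\beta$ to $\beta'$ for the history before round $\tau$. By \eqref{eq:chi}, under $\beta'$ each round $t<\tau$ multiplies the squared ratio by a factor with conditional mean at most $e^{\iota_t}$. Thus $\E_{\beta'}M^2\le\delta^{-1/2}$.

The event $E$ that $\tau\le n$ and $\pi_\tau$ is unfair for $\beta'$ is determined by that history, and $\PP_{\beta'}(E)\le\delta$. By Cauchy--Schwarz, $\PP_\beta(E)=\E_{\beta'}[M1_E]\le\delta^{1/4}$. If $\tau\le n$ and $E$ fails, then $\pi_\tau$ is unfair for $\beta$. This has probability at most $\delta$.
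\end{proof}

Call a round \emph{flat} if all individuals have the same selection probability or, in the convex problem, if $\pi_t$ is uniform. If the expected fraction of flat rounds in a given range is at least $1/2$, then with probability at least $1/3$ the actual fraction is at least $1/4$. So it suffices to bound the expected fraction. A constructed sequence longer than $T$ is truncated, and a shorter one is extended by repeating its last set.

\paragraph{A common schedule}
Let $\beta_0=e_1/2$. Every parameter below is $\beta_0+\theta$ with $\theta\perp e_1$ and $\|\theta\|\le1/2$, and every action has squared norm at most $1/2$. All means therefore lie in $[-\frac12,\frac12]$.

For $0<\epsilon\le1/16$, let $J=\lfloor\log_2(1/(8\epsilon))\rfloor\gtrsim\log(1/\epsilon)$. List the $(d-1)J$ vectors $u=2^{-h}e_i$, for $1\le h\le J$ and $2\le i\le d$, in order of nondecreasing length. Put $\theta_u=4\epsilon u/\|u\|^2$. Then
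\begin{equation}\label{eq:schedule}
\|\theta_u\|\le\tfrac12,\qquad\ip{\theta_u}u=4\epsilon,\qquad\sum_{u'\text{ listed no later than }u}\ip{\theta_u}{u'}^2\le16\epsilon^2\sum_{h\ge0}4^{-h}\le22\epsilon^2.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:finite-lb}]
Let $\epsilon\le1/(8k)$. Call $i\in[k]$ \emph{marked} if $i$ is odd and $i<k$. Let $C(u)$ consist of the vectors
\[
x_i=(2i-k-1)\epsilon\,e_1+1\{i\text{ marked}\}\,u,\qquad i\in[k].
\]
Present the sets $C(u)$ in the listed order, each for a block of $n=\lfloor\ell/(60j\epsilon^2)\rfloor$ rounds. Here $n\ge1$, since $j\epsilon^2\le1/128$. The true parameter is $\beta_0$, under which the means increase in steps of $\epsilon$ and sum to zero.

We claim that a distribution on $C(u)$ that is fair for both $\beta_0$ and $\beta_0+\theta_u$ is flat. Fairness for $\beta_0$ gives selection probabilities $p_1\le\dots\le p_k$. For each $i<k$ there is a marked $i'\in\{i-1,i\}$ and an unmarked $i''\in\{i+1,i+2\}\cap[k]$. Adding $\theta_u$ raises the marked means by $4\epsilon$, and $i''-i'\le3$, so $i'$ becomes strictly better than $i''$. Hence $p_i\ge p_{i'}\ge p_{i''}\ge p_{i+1}$, which proves the claim.

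Apply Lemma~\ref{lem:two} to $\beta_0$ and $\beta_0+\theta_u$, up to the end of block $u$. At most $j$ individuals are selected per round, so in block $u'$ we may take $\iota_t=\frac43j\ip{\theta_u}{u'}^2$. By \eqref{eq:schedule}, $\sum_t\iota_t\le30nj\epsilon^2\le\ell/2$. Thus each round of each block is flat with probability at least $1/2$.

A flat round has regret $\epsilon m(k-m)/2$ in the $m$-bandit and $\epsilon\lfloor k^2/4\rfloor/2$ in the $k$-bandit. Both are at least $\epsilon aj/9$. Put $y=kT/(d\ell)$ and $\Lambda=\log(e+y)$, and choose
\[
\epsilon=\min\left\{\frac1{8k},\ c\sqrt{\frac{d\ell\Lambda}{jT}}\right\}
\]
for a small universal $c\le1$.

It remains to check that the blocks cover all $T$ rounds. Multiplying $\epsilon\le1/(8k)$ by $\epsilon^2\le k\Lambda/y$ gives $\epsilon^{-3}\ge8y/\Lambda$, which is at least $\sqrt{e+y}$ when $y\ge1$. When $y<1$ we have $\Lambda<2<\log(1/\epsilon)$. In both cases $\log(1/\epsilon)\ge\Lambda/6$. The total length of the blocks is therefore
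\[
(d-1)Jn\gtrsim\frac{d\ell\Lambda}{j\epsilon^2}\ge\frac T{c^2},
\]
which is at least $T$ for small $c$. So $R(T)\gtrsim T\epsilon aj\gtrsim\Phi(\ell)$ with probability at least $1/3$.
\end{proof}

For convex bodies, the next lemma replaces the chaining argument of \cite{JKMNR}.

\begin{lemma}\label{lem:rigid}
Let $\beta,\beta'$ be linearly independent. A distribution on a convex body $C$ that is fair for both is a mixture of the uniform distribution and, possibly, a point mass at a point that is the unique maximizer for both.
\end{lemma}
\begin{proof}
If $x$ is not the unique maximizer for $\beta$, convexity gives infinitely many points at least as good as $x$. A fair distribution then has no atom at $x$. The same applies to $\beta'$.

The continuous part has a density of the form $f(\ip\beta x)$, and also one of the form $f'(\ip{\beta'}x)$. They agree almost everywhere. Choose linear coordinates whose first two are $\ip\beta x$ and $\ip{\beta'}x$. By Fubini's theorem, the density is almost everywhere constant on each coordinate box inside $C$. The interior of $C$ is connected, so the density is almost everywhere constant on $C$.
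\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex-lb}]
For $u\perp e_1$ with $0<\|u\|\le1/2$, fix an orthonormal basis $f_1,\dots,f_{d-2}$ of $\{e_1,u\}^\perp$. Define the simplex
\[
S(u)=\operatorname{conv}\big\{\tfrac12e_1,\ \ (\tfrac12-4\Delta)e_1+u,\ \ 0,\ \ \xi f_1,\dots,\xi f_{d-2}\big\},
\]
where $\xi\in(0,1/20]$ is sufficiently small in terms of $d,\Delta,\delta$. Call the first vertex the \emph{apex} and the second the \emph{rival}. Under $\beta_0+\theta$, the apex has mean $1/4$, the rival has mean $1/4-2\Delta+\ip\theta u$, and the other vertices have mean at most $\xi$. Uniform play has regret at least $(\frac14-\xi)\frac{d-1}{d+1}\ge\frac1{15}$.

Call a distribution \emph{simple} if it is a mixture of the uniform distribution and the point mass at the apex. The barycentric coordinates $\alpha_i$ of a uniform point in a simplex are exchangeable, with
\[
\E\alpha_i^2=\frac2{(d+1)(d+2)},\qquad\E\alpha_i\alpha_{i'}=\frac1{(d+1)(d+2)}\quad(i\ne i').
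\]
Since $\theta$ is orthogonal to the apex, every simple distribution on $S(u)$ satisfies
\begin{equation}\label{eq:info}
\E\ip\theta x^2\le4\ip\theta u^2/d^2+2\xi^2.
\end{equation}

\paragraph{Part (b)}
Use the schedule with $\epsilon=\Delta$, and present each $S(u)$ for $n=\lfloor d^2\ell/(240\Delta^2)\rfloor\ge1$ rounds. The true parameter is $\beta_0$, so the gap is $2\Delta$. By Lemma~\ref{lem:rigid}, a distribution that is fair for both $\beta_0$ and $\beta_0+\theta_u$ is simple in every block. In block $u$ it is uniform, because there the rival beats the apex under $\beta_0+\theta_u$.

By \eqref{eq:schedule} and \eqref{eq:info}, Lemma~\ref{lem:two} applies up to the end of block $u$, with $\sum_t\iota_t\le120n\Delta^2/d^2\le\ell/2$ for small $\xi$. So each of the $(d-1)Jn\gtrsim d^3\ell\log(1/\Delta)/\Delta^2$ rounds is flat with probability at least $1/2$.

\paragraph{Part (a)}
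The same argument with the single block $u=e_2/2$ gives the bound for $N=d^2\ell/\Delta^2$. It remains to prove it for $N=d^2\log d/\Delta^2$ when $d\ge4$.

Let $q=\lfloor d/4\rfloor$. Take the simplex with vertices $0$, $e_1/2$ and $v_2,\dots,v_d$, where $v_i=(\frac12-4\Delta)e_1+e_i/2$ for $i\le2q+1$ and $v_i=e_i/2$ otherwise. Under $\beta_0$ its gap is $2\Delta$, and uniform play has regret at least $\frac{d-2q}{4(d+1)}\ge\frac1{12}$. For $i\in[q]$ let $\theta_i=8\Delta(e_{2i}-e_{2i+1})$. Under $\beta_0+\theta_i$, the vertex $v_{2i}$ beats $e_1/2$.

Let $n=\lfloor d^2\log(1+q/4)/(43\Delta^2)\rfloor\gtrsim d^2\log d/\Delta^2$. Let $P_0$ and $P_i$ be the laws of $n$ independent uniform actions and their rewards under $\beta_0$ and $\beta_0+\theta_i$. Summing over the two reward values gives
\[
\E_{P_0}\left[\frac{dP_i}{dP_0}\frac{dP_{i'}}{dP_0}\right]=\left(1+\E\frac{\ip{\theta_i}x\ip{\theta_{i'}}x}{1-\ip{\beta_0}x^2}\right)^n.
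\]
Here $\ip{\theta_i}x=4\Delta(\alpha_{2i}-\alpha_{2i+1})$, where $\alpha_i$ is the weight of $v_i$. For $i\ne i'$ the inner expectation vanishes, as exchanging $\alpha_{2i}$ and $\alpha_{2i+1}$ shows. For $i=i'$ it is at most $43\Delta^2/d^2$. So the average $\bar P$ of $P_1,\dots,P_q$ has $\chi^2(\bar P\|P_0)\le1/4$, and its total variation distance from $P_0$ is at most $1/4$.

Feed the samples to the algorithm until the first round $\tau$ in which $\pi_\tau$ is not uniform. Let $E$ be the event that $\tau\le n$ and $\pi_\tau$ is fair for $\beta_0$. On $E$, Lemma~\ref{lem:rigid} shows that $\pi_\tau$ is unfair for every $\beta_0+\theta_i$. Hence $\bar P(E)\le\delta$, and $P_0(\tau\le n)\le2\delta+1/4<1/2$. With probability at least $1/2$, the first $n$ rounds are all flat.

\paragraph{Part (c)}
An algorithm $\A$ that is fair in the adaptive setting is subject to (b). It therefore suffices to prove the bound for $N=d^4/\Delta^2$, with $d$ larger than a universal constant. Let $q=d-1$ and $\kappa=1/800$. For $\sigma,z\in\{-1,1\}^q$ put
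\[
\theta_\sigma=\frac{8\Delta}{\sqrt q}(0,\sigma),\qquad u_z=\frac1{2\sqrt q}(0,z),\qquad\rho(\sigma,z)=\frac{\ip\sigma z}q.
\]
Then $\ip{\theta_\sigma}{u_z}=4\Delta\rho(\sigma,z)$. On $S(u_z)$ with parameter $\beta_0+\theta_\sigma$, the apex is optimal with gap at least $\Delta$ if $\rho\le1/4$. It is not optimal if $\rho>1/2$.

Let $\tau$ be the first round in which $\A$ proposes a distribution that is not simple. Let $\A'$ follow $\A$ before round $\tau$ and play uniformly from then on. In experiment $\PP$, draw $\sigma,z_1,\dots,z_{q^2}$ independently and uniformly. Run $\A'$ with parameter $\beta_0+\theta_\sigma$ for $q^2$ blocks of $n=\lfloor\kappa d^2/(100\Delta^2)\rfloor$ rounds, presenting $S(u_{z_b})$ in block $b$. Let $D$ be the event that $\rho(\sigma,z_b)\le1/4$ for all $b$. By Hoeffding's inequality, $\PP(D^c)\le q^2e^{-q/32}$.

\emph{Step 1: the history reveals little about $\sigma$.} By \eqref{eq:chi} and \eqref{eq:info}, block $b$ contributes at most $0.9\kappa\rho(\sigma,z_b)^2+3n\xi^2$ to the KL divergence from the process whose rewards come from $\beta_0$. For small $\xi$ this is always at most $\kappa$. It is at most $\kappa/q$ on average, because $\E\rho^2=1/q$. The reference process does not depend on $\sigma$. Hence the mutual information between $\sigma$ and the whole history is at most $\kappa q$.

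\emph{Step 2: $\A$ rarely proposes a distribution that is not simple.} The probability that round $\tau$ occurs and the proposal of $\A$ is unfair is at most $\delta$. Suppose instead that the proposal is fair and $D$ holds. The parameters $\beta_0+\theta_{\sigma'}$ are pairwise linearly independent. By Lemma~\ref{lem:rigid}, $\sigma$ is then the only sign vector for which the proposal is fair, so $\sigma$ can be read from the history. Fano's inequality and Step 1 give
\[
\PP(D\text{ holds and round }\tau\text{ occurs})\le\delta+\frac{\kappa q+\log2}{q\log2}\le\delta+2\kappa+\frac1q.
\]

\emph{Step 3: $\A$ rarely puts mass on the apex.} Fix a round $t$ in block $b$. Let $F$ be the event that $t<\tau$ and $\pi_t$ has an atom at the apex. Let $h$ be the history before block $b$. We define a second experiment $\PP'$, which differs only in how $z=z_b$ is drawn. For $i=1,\dots,q$, take a maximal coupling of the law of $\sigma_i$ given $(h,\sigma_{<i})$ with a uniform sign. Draw the $i$th coordinate $z(i)$ from this coupling, conditionally on the actual value of $\sigma_i$ and using fresh randomness.

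Given $h$, $\sigma_{<i}$ and the earlier coordinates of $z$, the sign $z(i)$ is uniform. So $(h,z)$ has the same law under $\PP'$ as under $\PP$. By Pinsker's inequality, Jensen's inequality and the chain rule,
\[
\frac1q\sum_i\PP'(z(i)\ne\sigma_i)\le\sqrt{\frac{I(\sigma;h)}{2q}}\le\sqrt{\kappa/2}=\frac1{40}.
\]
The event $\rho(\sigma,z)\le1/2$ requires a quarter of the coordinates to disagree, so its probability under $\PP'$ is at most $1/10$. For each fixed $\sigma$, the rule for choosing the sets is a valid adaptive sequence. If $F$ occurs and $\rho(\sigma,z)>1/2$, then $\A$ has been unfair. Hence $\PP'(F)\le\delta+1/10$.

Now, in either experiment, generate the rewards of block $b$ from $\beta_0$ instead. By the per-block bound $\kappa$ in Step 1 and Pinsker's inequality, this changes the law of the history through block $b$ by at most $1/40$ in total variation. The two modified laws are equal, since $(h,z)$ has the same law in both. Therefore $\PP(F)\le\delta+3/20$.

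\emph{Step 4: conclusion.} If $t<\tau$ and $F$ fails, then $\A$ plays uniformly in round $t$. So for each round $t$ of the experiment, the probability that $D$ holds and $\A$ plays uniformly in round $t$ is at least
\[
1-q^2e^{-q/32}-2\delta-2\kappa-\frac1q-\frac3{20}\ge\frac12
\]
for large $d$. By averaging, some fixed $(\sigma,z_1,\dots,z_{q^2})$ in $D$ makes the expected fraction of flat rounds among the first $\min\{T,nq^2\}$ at least $1/2$. This instance has gap at least $\Delta$, and $nq^2\gtrsim d^4/\Delta^2$.
\end{proof}

\subsection{Proofs from Section~\ref{sec:zero}}

\begin{proof}[Proof of Theorem~\ref{thm:zero}]
We first find parameters $\beta'$ arbitrarily close to $\beta$ and linearly independent of it, such that no point is the unique maximizer for both. If $\beta$ has several maximizers, any nearby independent $\beta'$ will do. Otherwise let $x^*$ be its unique maximizer. Since $\Gamma(C,\beta)=0$, there are $\beta'$ arbitrarily close to $\beta$ for which $x^*$ is not the unique maximizer. These are not positive multiples of $\beta$, so they are linearly independent of $\beta$ once they are close enough.

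Choose such a $\beta'$ in the unit ball, with means in $[-\frac12,\frac12]$ and with $\frac43T\max_{x\in C}\ip{\beta-\beta'}x^2\le\ell/2$. By Lemma~\ref{lem:two}, with probability at least $1-\delta-\delta^{1/4}$ every round is fair for both parameters. By Lemma~\ref{lem:rigid}, every such round is uniform. Since $\beta\ne0$, uniform play has a fixed positive regret per round.
\end{proof}

\end{document}
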